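# A DERIVATIVE-FREE PROJECTION METHOD FOR NONLINEAR SYSTEMS THAT ARE MONOTONE UP TO AN UNKNOWN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies systems $F(x)=0$ in $\mathbb R^n$ for which $(AF(x))^{\mathrm T}(x-x^*)\ge0$ for all $x$, where both the point $x^*$ and the nonsingular matrix $A$ are unknown. Every solvable monotone system has this property, and keeps it under invertible linear changes of its equations and variables. We give a derivative-free method that performs hyperplane cuts and projections on the pair $(A,A^{\mathrm T}x^*)$. If $F$ is continuous, its iterates converge to a solution. If $F$ is $L$-Lipschitz, $\|x^*\|\le R$ and $A$ has condition number at most $\kappa$, then with suitable initial parameters it reaches a residual $\epsilon\le LR/20$ in $O(n^2\log(LR/\epsilon)+n^3\log(2n\kappa))$ evaluations, without any error bound. Conversely, for $\kappa\ge3$ and large $n$, every deterministic method needs $\Omega(n^2\log(LR/\epsilon)+n^3/\log n)$ evaluations on this class. The method economizes on function evaluations, not on storage.

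**Keywords.** Derivative-free method; generalized monotonicity; hyperplane projection; global convergence; evaluation complexity.

**AMS subject classifications.** 65H10; 65K05; 90C56; 90C60.

## 1. Introduction

Equilibrium models and optimality conditions lead to systems

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,\tag{1.1}$$

in which often only values of $F$ are available. Global convergence is usually derived from monotonicity, that is, $(F(x)-F(y))^{\mathrm T}(x-y)\ge0$ for all $x,y$.

Solodov and Svaiter [2] developed the hyperplane projection technique for monotone equations. Gao, Li, Cao, Yang and Bai [1] combined it with conjugate gradient directions. Their main theorem states that the iterates converge to a solution when $F$ is monotone, Lipschitz continuous and has a zero. They also state a linear rate under an additional error bound. Lipschitz continuity is no longer needed for convergence results of this type; see Hamiss, Alshahrani and Syed [3]. Sun, Zhang and Zhao [4] obtain convergence for continuous monotone mappings together with an $O(1/k)$ residual in the Lipschitz case.

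Monotonicity has been relaxed to the Minty condition, $F(x)^{\mathrm T}(x-x^*)\ge0$ for some $x^*$ and all $x$. Under this condition, Ye and He [5] proved convergence for continuous mappings. For Lipschitz mappings, Dang and Lan [6] gave a dimension-free $O(\epsilon^{-2})$ bound, and Anagnostides, Farina, Sandholm and Zhang [7] gave an ellipsoid method that is polynomial in $n$ and $\log(1/\epsilon)$.

These hypotheses depend on how the equations are written. Exchanging the two equations $x_1=0$, $x_2=0$ destroys even the Minty condition. For the scalar mapping $F(x)=-x$, each projection step of the kind used in [1] moves away from the solution. We therefore assume only that

$$(AF(x))^{\mathrm T}(x-x^*)\ge0\qquad\text{for all }x\in\mathbb R^n\tag{1.2}$$

for some point $x^*$ and some nonsingular matrix $A$, **neither of which is known**. If $G$ is monotone with a zero and $P,Q$ are nonsingular, then $F(x)=PG(Qx)$ satisfies (1.2) with $A=Q^{\mathrm T}P^{-1}$. For continuous $F$, (1.2) implies $F(x^*)=0$: take $x=x^*-tAF(x^*)$ and let $t\downarrow0$.

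The results are as follows.

- Under (1.2) and continuity alone, the iterates of Algorithm 2.1 converge to a solution. This is the conclusion of the main theorem of [1], for a different method and under much weaker hypotheses.
- If $F$ is also Lipschitz continuous, the smallest residual found decreases R-linearly, with no error bound. The number of evaluations is polynomial in $n$, $\log\kappa$ and $\log(LR/\epsilon)$.
- For Lipschitz mappings satisfying (1.2), with fixed $\kappa\ge3$, large $n$ and $\epsilon\le LR/20$, no deterministic method is substantially better. The term $n^2\log(LR/\epsilon)$ is optimal up to a constant, and the cubic term is optimal up to a factor $\log^2n$.

To my knowledge, no polynomial bound was previously known for a general unknown $A$. The closest work is [7], whose application to harmonic games accommodates unknown positive weights; such weights go back to Rosen [8]. The use of an extragradient step to give a cut positive depth comes from [7]. Cutting planes in a space of affine maps, with queries at their fixed points, were used for correlated equilibria and expected variational inequalities in [9, 10]. Projection onto all earlier half-spaces is used in [5]. Center-of-gravity cuts and resisting oracles are classical [11].

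Section 2 constructs the algorithm. Section 3 proves convergence and the rate. Section 4 gives the lower bounds.

## 2. Algorithm

We take the origin as the starting point. Vector norms are Euclidean and matrix norms are spectral.

Let $\mathcal A$ be a linear space of $n\times n$ matrices known to contain $A$. With no prior information, $\mathcal A=\mathbb R^{n\times n}$. Put

$$\mathcal V=\mathcal A\times\mathbb R^n,\qquad p=\dim\mathcal V,\qquad 2\le p\le n^2+n.$$

Volumes, distances and projections in $\mathcal V$ refer to the Euclidean norm of the entries, written $|\cdot|$. We call $W=(B,b)\in\mathcal V$ a *model* and write $\Delta(W)=|\det B|$. If $\Delta(W)>0$, the model proposes the point $x(W)=B^{-\mathrm T}b$.

An evaluation of $F$ at $z$ determines the linear functional

$$\ell_z(W)=F(z)^{\mathrm T}(B^{\mathrm T}z-b).$$

Condition (1.2) says precisely that $\ell_z(A,A^{\mathrm T}x^*)\ge0$ for every $z$.

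Let $\Delta(W)>0$, $x=x(W)$ and $F(x)\ne0$. We use the direction $d=-BF(x)\neq0$ and halve a trial steplength $\alpha$ until

$$-(BF(x+\alpha d))^{\mathrm T}d\ge\tfrac12\|d\|^2.\tag{2.1}$$

For continuous $F$ this search ends, because the left side tends to $\|d\|^2$ as $\alpha\to0$. The auxiliary point $z=x+\alpha d$ satisfies

$$\ell_z(W)=\alpha(BF(z))^{\mathrm T}d\le-\tfrac\alpha2\|d\|^2.\tag{2.2}$$

Hence the half-space

$$H(W)=\{W'\in\mathcal V:\ \ell_z(W')\ge-\tfrac\alpha4\|d\|^2\}\tag{2.3}$$

excludes $W$. It contains a neighborhood of $0$ and, under (1.2), every positive multiple of $(A,A^{\mathrm T}x^*)$.

A useful model must lie deep inside the set of remaining candidates, and its matrix must not be too close to singular. For a convex body $K\subset\mathcal V$, we call $W\in K$ *central* if

**(a)** every closed half-space containing $W$ contains at least $1/12$ of the volume of $K$;

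**(b)** $\Delta(W)\ge(32p^2)^{-n}\max_K\Delta$.

**ALGORITHM 2.1.**

*Step 0: Choose $r>0$, $s>0$ and $\epsilon\ge0$. Set $K_0=\{(B,b)\in\mathcal V:\|B\|\le1,\ \|b\|\le r\}$ and $k=0$.*

*Step 1: Select a central model $W_k$ of $K_k$ by any fixed rule. If $k=0$, set the anchor $Y=W_0$.*

*Step 2: Let $V_k$ be the projection of $Y$ onto $K_k$. If $\Delta(V_k)<\Delta(Y)/2$, reset $Y=W_k$ and $V_k=W_k$.*

*Step 3: Evaluate $F$ at $x_k=x(V_k)$ and $y_k=x(W_k)$. If either value has norm at most $\epsilon$, return that point.*

*Step 4: Perform the line search (2.1) for $V_k$ and for $W_k$. Each of the two searches starts from its own previously accepted steplength, or from $s$ if $k=0$.*

*Step 5: Set $K_{k+1}=K_k\cap H(V_k)\cap H(W_k)$, increase $k$ by one, and return to Step 1.*

The models $V_k$ will give convergence and the models $W_k$ will give the rate. We first show that Step 1 is possible.

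**LEMMA 2.1.** *Every convex body $K\subset\mathcal V$ has a central model.*

*Proof.* Let $c$ be the centroid of $K$, and let $X$ maximize $\Delta$ on $K$. The determinant of the matrix part of $(1-t)c+tX$ is a polynomial $q(t)$ of degree at most $n$. Chebyshev's extremal inequality, with $T_n$ the Chebyshev polynomial, gives

$$|q(1)|\le T_n(2p-1)\max_{[0,1/p]}|q|\le(4p)^n\max_{[0,1/p]}|q|.$$

Choose $t\in[0,1/p]$ attaining the maximum. Then $W=(1-t)c+tX$ satisfies (b).

The homothety $X'\mapsto(1-t)X'+tX$ maps $K$ into $K$ and $c$ to $W$. If a closed half-space $H$ contains $W$, its preimage contains $c$. By Grünbaum's theorem [12], a half-space containing the centroid contains at least $1/e$ of the volume. Therefore

$$\operatorname{vol}(K\cap H)\ge\frac{(1-1/p)^p}{e}\operatorname{vol}K\ge\frac1{4e}\operatorname{vol}K\ge\frac1{12}\operatorname{vol}K.\qquad\square$$

**REMARK 2.1.** The constants leave room for random sampling. Let $c$ be any point satisfying (a) with $1/3$ in place of $1/12$; averaging uniform samples gives such points with high probability [13]. The Brudnyi–Ganzburg inequality [14] states that $\max_K|P|\le(4p\operatorname{vol}K/\operatorname{vol}E)^n\sup_E|P|$ for polynomials of degree at most $n$ and sets $E\subset K$ of positive volume. With the proof above, it shows that $(1-1/p)c+X'/p$ is central with probability at least $1/2$ when $X'$ is uniform in $K$. The theorems below count evaluations only and do not use this remark.

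## 3. Convergence analysis

**ASSUMPTION 3.1.** *$F$ is continuous, and (1.2) holds for some $x^*$ and some nonsingular $A\in\mathcal A$.*

The following constants appear only in the analysis:

$$\chi=\|A\|\,\|A^{-1}\|\max\{1,\|x^*\|/r\},\qquad\sigma=\tfrac12(32p^2\chi)^{-n}.$$

**LEMMA 3.1.** *Under Assumption 3.1, Algorithm 2.1 is well defined, $\Delta(W_k)\ge2\sigma$ and $\Delta(V_k)\ge\sigma$. If $W=(B,b)$ is $V_k$ or $W_k$, then*

$$\|B\|\le1,\qquad\|B^{-1}\|\le1/\sigma,\qquad\|x(W)\|\le r/\sigma.\tag{3.1}$$

*Proof.* The model

$$W^*=\frac{(A,A^{\mathrm T}x^*)}{\|A\|\max\{1,\|x^*\|/r\}}$$

belongs to $K_0$. The singular values of its matrix are at least $1/\chi$, so $\Delta(W^*)\ge\chi^{-n}$.

Each half-space (2.3) contains $W^*$ and a neighborhood of $0$. Inductively, $K_k$ is a convex body containing $W^*$. Lemma 2.1 supplies $W_k$, and (b) gives $\Delta(W_k)\ge2\sigma$. The anchor is always one of the $W_j$, so Step 2 ensures $\Delta(V_k)\ge\sigma$. Thus Steps 3–5 can be carried out.

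Finally, $\|B\|\le1$ implies that the smallest singular value of $B$ is at least $|\det B|$. Together with $\|b\|\le r$, this proves (3.1). $\square$

**THEOREM 3.1.** *Let Assumption 3.1 hold and let $\epsilon=0$. For any $r,s>0$, Algorithm 2.1 either returns a solution of (1.1) or generates a sequence $\{x_k\}$ that converges to a solution.*

*Proof.* Suppose the algorithm does not stop. The compact convex sets $K_k$ decrease to a nonempty set $K_\infty$. By compactness,

$$\delta_k:=\max_{W\in K_k}\operatorname{dist}(W,K_\infty)\to0.$$

If the anchor is $Y=W_j$, its projection onto any $K_k$ with $k\ge j$ lies within $\delta_j$ of $Y$. The function $\Delta$ is uniformly continuous on $K_0$. So for large $j$, its value at each such projection is at least $\Delta(Y)-\sigma\ge\Delta(Y)/2$. An anchor chosen sufficiently late is therefore never replaced, and $Y$ is eventually constant.

For all large $k$ and $j\ge k$, the projection inequality and $V_j\in K_k$ give

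$$|V_j-V_k|^2\le|V_j-Y|^2-|V_k-Y|^2.$$

The bounded numbers $|V_k-Y|$ are thus eventually nondecreasing, and $\{V_k\}$ is a Cauchy sequence. Write $V_k=(B_k,b_k)\to(\bar B,\bar b)$. By Lemma 3.1, $\bar B$ is nonsingular. Hence

$$x_k\to\bar x=\bar B^{-\mathrm T}\bar b,\qquad d_k=-B_kF(x_k)\to\bar d=-\bar BF(\bar x).$$

Let $\alpha_k$ and $z_k$ be the steplength and auxiliary point for $V_k$. Since $V_{k+1}\in H(V_k)$, (2.2) and (2.3) imply

$$\tfrac14\alpha_k\|d_k\|^2\le\ell_{z_k}(V_{k+1}-V_k)\to0,$$

where we used the boundedness of $z_k$ and $F(z_k)$.

If $\alpha_k$ is eventually constant, then $\bar d=0$. Otherwise $\alpha_k\to0$, and for infinitely many $k$ the trial $2\alpha_k$ was rejected:

$$-(B_kF(x_k+2\alpha_kd_k))^{\mathrm T}d_k<\tfrac12\|d_k\|^2.$$

In the limit, $\|\bar d\|^2\le\frac12\|\bar d\|^2$, so again $\bar d=0$. As $\bar B$ is nonsingular, $F(\bar x)=0$. $\square$

For the rate we add the smoothness hypothesis of [1].

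**ASSUMPTION 3.2.** *$\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.*

**LEMMA 3.2.** *Under Assumptions 3.1 and 3.2, every accepted steplength satisfies*

$$\frac{s}{4(1+sL)}\le\alpha\le s.\tag{3.2}$$

*Moreover, every half-space generated in Step 5 satisfies*

$$H(W)\supset\eta\,\|F(x(W))\|\,K_0,\qquad\eta=\frac{s\sigma^3}{32(1+sL)^3r}.\tag{3.3}$$

*Proof.* Since $\|B\|\le1$, the left side of (2.1) is at least $(1-\alpha L)\|d\|^2$. Every trial $\alpha\le1/(2L)$ is therefore accepted. Thus $\alpha\ge\min\{s,1/(4L)\}$, which gives (3.2).

Put $x=x(W)$. By (3.1), $\sigma\|F(x)\|\le\|d\|\le\|F(x)\|$. Also $\|x^*\|\le\chi r\le r/\sigma$, so $\|F(x)\|\le L\|x-x^*\|\le2Lr/\sigma$. It follows that

$$\|F(z)\|\le(1+sL)\|F(x)\|,\qquad\|z\|+r\le2(1+sL)r/\sigma.$$

For $W'\in K_0$ we obtain

$$|\ell_z(W')|\le\|F(z)\|(\|z\|+r)\le\frac{2(1+sL)^2r}{\sigma}\|F(x)\|.$$

On the other hand,

$$\frac\alpha4\|d\|^2\ge\frac{s\sigma^2}{16(1+sL)}\|F(x)\|^2.$$

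Comparing these two estimates proves (3.3). $\square$

**THEOREM 3.2.** *Let Assumptions 3.1 and 3.2 hold. If Algorithm 2.1 completes $k\ge1$ iterations, then*

$$\min_{j<k}\min\{\|F(x_j)\|,\|F(y_j)\|\}\le\frac{256(1+sL)^3r}{s}\,(32p^2\chi)^{3n}\,e^{-k/(12p)}.\tag{3.4}$$

*These iterations use at most $4k+2\log_2(4(1+sL))$ evaluations.*

*In particular, suppose $\|x^*\|\le R$, $\|A\|\|A^{-1}\|\le\kappa$ and $0<\epsilon\le LR$. With $r=R$ and $s=1/L$, the algorithm returns a point with $\|F(x)\|\le\epsilon$ after at most*

$$48p\left[\ln\frac{2048LR}{\epsilon}+3n\ln(32p^2\kappa)\right]+8\tag{3.5}$$

*evaluations.*

*Proof.* Since $W_j\notin H(W_j)$, some closed half-space contains $W_j$ and is disjoint from $H(W_j)$. Property (a) gives $\operatorname{vol}K_{j+1}\le\frac{11}{12}\operatorname{vol}K_j$.

Let $\epsilon_k$ denote the left side of (3.4). By (3.3), $K_k\supset\min\{1,\eta\epsilon_k\}K_0$. Consequently

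$$\min\{1,\eta\epsilon_k\}^p\le(11/12)^k\le e^{-k/12}<1.$$

Thus $\epsilon_k\le\eta^{-1}e^{-k/(12p)}$, which is (3.4).

Each iteration uses four evaluations apart from rejected trials. Steplengths are never increased, so by (3.2) each of the two searches rejects at most $\log_2(4(1+sL))$ trials in the whole run.

For the last assertion, note that $\chi\le\kappa$, and that completing $k$ iterations requires $\epsilon_k>\epsilon$. Solving (3.4) for $k$ and adding the two evaluations of the final Step 3 gives (3.5). $\square$

**REMARK 3.1.** Knowledge of $L$ and $R$ serves only to simplify (3.5), since (3.4) holds for all $r,s>0$. For a completely unknown matrix, $p=n^2+n$ and (3.5) is the bound in the abstract. If only the signs and scales of the equations are unknown, $\mathcal A$ consists of the diagonal matrices and $p=2n$.

## 4. Worst-case examples

In place of numerical experiments, we compare Algorithm 2.1 with all deterministic methods. Such a method chooses each evaluation point, and its output, from the values of $F$ already seen. It may know $n,L,R,\epsilon$ and use unlimited computation.

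Let $\mathcal F(n,L,R)$ be the class of $L$-Lipschitz mappings that satisfy (1.2) with $\|x^*\|\le R$ and $\|A\|\|A^{-1}\|\le3$. We first specify the values shown to the method, and choose $A$ and $x^*$ afterwards. The first lemma turns such values into a member of the class.

**LEMMA 4.1.** *Let $\widetilde F:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz. Let $Z(x)=M(x-x^*)$, where $\|x^*\|\le1$ and the singular values of $M$ lie in $[\frac12,\frac32]$. Suppose that*

$$\widetilde F(x)^{\mathrm T}Z(x)>\|\widetilde F(x)\|^2\tag{4.1}$$

*at finitely many given points. Then some $F\in\mathcal F(n,3,1)$ agrees with $\widetilde F$ at those points and has $x^*$ as its only zero.*

*Proof.* Inequality (4.1) means $\|\widetilde F-Z/2\|<\|Z\|/2$. Choose $\tau\in(0,1)$ such that $\|\widetilde F-Z/2\|\le\tau\|Z\|/2$ at all the given points. For every $x$, define $F(x)$ as the projection of $\widetilde F(x)$ onto the ball with center $Z(x)/2$ and radius $\tau\|Z(x)\|/2$.

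Projection onto a ball is 1-Lipschitz separately in the projected point, the center and the radius. Thus $F$ has Lipschitz constant at most $1+\frac34+\frac34<3$. It agrees with $\widetilde F$ at the given points, vanishes at $x^*$, and satisfies $F^{\mathrm T}Z\ge\frac{1-\tau}2\|Z\|^2$ everywhere. Take $A=M^{\mathrm T}$. $\square$

The next construction produces the cubic term. Fix integers $h,l\ge1$, a unit vector $a\in\mathbb R^l$ and $0<\lambda\le1/5$. For $\mathbf w=(w_1,\dots,w_h)\in(\mathbb R^l)^h$, put $w_{h+1}=a$ and $\lambda_i=4^{i-h}\lambda$. Define

$$\Phi(\mathbf w)=(\lambda_iw_{i+1})_{i=1}^h,\qquad\Psi(\mathbf w)=(U_iw_i+\tfrac12w_{i+1})_{i=1}^h,$$

where the $U_i$ are orthogonal matrices. The mapping $\Phi$ is 1-Lipschitz, does not depend on the $U_i$, and satisfies $\|\Phi\|\ge\lambda$ everywhere.

**LEMMA 4.2.** *Let $N$ points $\mathbf w$ be given, and suppose that $h=1$ or $N<e^{l/128}$. Then the $U_i$ can be chosen so that, at each of these points,*

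$$\Phi^{\mathrm T}\Psi-\|\Phi\|^2\ge\frac\lambda{20}-8\lambda4^{-h}\|w_1\|^2.\tag{4.2}$$

*Proof.* Take $U_1=I$, so that $w_2^{\mathrm T}U_1w_1\ge-\frac18\|w_2\|^2-2\|w_1\|^2$.

For $0\le\theta<1$, the cap $\{v:v_1\ge\theta\}$ of the unit sphere in $\mathbb R^l$ has normalized measure at most $e^{-l\theta^2/2}$ [15, Lemma 2.2]. Let $i\ge2$. By a union bound with $\theta=1/8$, a uniformly random orthogonal $U_i$ satisfies, with positive probability,

$$w_{i+1}^{\mathrm T}U_iw_i\ge-\tfrac18\|w_{i+1}\|\|w_i\|\ge-\tfrac18\|w_{i+1}\|^2-\tfrac1{32}\|w_i\|^2$$

at all $N$ points. Fix such matrices. Multiply these inequalities by $\lambda_i$, sum, and use $\lambda_i/32=\lambda_{i-1}/8$. This gives

$$\Phi^{\mathrm T}\Psi-\|\Phi\|^2\ge\sum_{i=1}^h\lambda_i(\tfrac14-\lambda_i)\|w_{i+1}\|^2-2\lambda_1\|w_1\|^2.$$

All terms of the sum are nonnegative, and the last is at least $\lambda/20$. $\square$

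The negative term in (4.2) has a coefficient exponentially small in $h$. Further equations can compensate for it during many evaluations, as the next lemma shows.

Let $m,q,l,t$ be positive integers with $m+q\le n$ and $t+l\le q$. Let $J$ embed $\mathbb R^l$ as the last $l$ coordinates of $\mathbb R^q$. For $\xi=(u,v,w)\in\mathbb R^m\times\mathbb R^q\times\mathbb R^l$, consider linear mappings

$$Q\xi=(u+Cv,\ Uv+\tfrac12Jw),\qquad\|C\|\le\tfrac12,\quad U\text{ orthogonal}.\tag{4.3}$$

Each of them has $\|Q\|\le3/2$.

**LEMMA 4.3.** *Let $\gamma>0$ and the positive integer $N$ satisfy*

$$4^N(128n\gamma)^{mt}<1.\tag{4.4}$$

*There is a rule that answers successively presented vectors $\xi^1,\dots,\xi^N$ by unit vectors $f_1,\dots,f_N\in\mathbb R^{m+q}$, with $f_k$ depending only on $\xi^1,\dots,\xi^k$, such that afterwards some $Q$ of the form (4.3) satisfies*

$$f_k^{\mathrm T}Q\xi^k\ge\gamma\|\xi^k\|,\qquad k=1,\dots,N.\tag{4.5}$$

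*Proof.* By (4.4), $\gamma<1/(128n)$. Let $\mu$ be the centered Gaussian measure on $\mathbb R^q$ with covariance $(2n)^{-2}I$. We maintain a set $E_i$ of candidates for row $i$ of $C$, starting from

$$E_i=\{c:\|c\|^2\le q/(2n^2)\}.$$

Markov's inequality gives $\mu(E_i)\ge1/2$. Any matrix with rows in these sets has $\|C\|^2\le mq/(2n^2)<1/4$.

We also maintain a subspace $S\subset\mathbb R^q$, initially $\{0\}$, with an ordered orthonormal basis. We prescribe that $U$ maps the $j$th basis vector to the $j$th coordinate vector. Write $P_S$ for the orthogonal projection onto $S$.

A zero vector receives any unit answer. Otherwise, normalize the presented vector $\xi=(u,v,w)$ to have length one.

*Case 1. For some $i$ and some sign $\varsigma$, the set $\{c\in E_i:\varsigma(u_i+c^{\mathrm T}v)\ge\gamma\}$ has measure at least $\mu(E_i)/4$.*

Replace $E_i$ by this set, and answer with $\varsigma$ times the $i$th coordinate vector. Then (4.5) holds in this round for every remaining choice of $C$.

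*Case 2. There is no such pair.*

For every $i$, more than half of the measure of $E_i$ lies in the slab $|u_i+c^{\mathrm T}v|<\gamma$. Choosing one row from each of these intersections shows that $\|u\|\le\frac12\|v\|+\gamma\sqrt m$. Hence

$$1\le\|u\|+\|(v,w)\|\le\tfrac32\|(v,w)\|+\tfrac14,$$

and so $\|(v,w)\|\ge1/2$.

If $\operatorname{dist}(v,S)>1/16$, enlarge $S$ by $v$, extend its basis, and intersect every $E_i$ with its slab. In either event we now have $\operatorname{dist}(v,S)\le1/16$.

The vector $g=UP_Sv+\frac12Jw$ is already determined. As long as $\dim S\le t$, its two summands are orthogonal, and therefore

$$\|g\|\ge\|(v,w/2)\|-\tfrac1{16}\ge\tfrac3{16}.$$

Answer $f=(0,g/\|g\|)$. Every orthogonal extension of $U$ then gives

$$f^{\mathrm T}Q\xi\ge\|g\|-\operatorname{dist}(v,S)\ge\tfrac18\ge\gamma.$$

It remains to show that $\dim S$ never reaches $t$. Suppose it does, through vectors $v^1,\dots,v^t$. At that moment,

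$$\prod_{i=1}^m\mu(E_i)\ge2^{-m}\,4^{-N}\,2^{-mt}\ge4^{-N-mt}.$$

Under $\mu$, the variable $c^{\mathrm T}v^j$, conditioned on $c^{\mathrm T}v^1,\dots,c^{\mathrm T}v^{j-1}$, is Gaussian with standard deviation greater than $1/(32n)$. It falls in a given interval of length $2\gamma$ with probability at most $32n\gamma$. Each $E_i$ lies in $t$ such slabs, so $\mu(E_i)\le(32n\gamma)^t$. The two estimates contradict (4.4).

After round $N$, choose the rows of $C$ from the sets $E_i$, which have positive measure, and extend $U$ to an orthogonal matrix. $\square$

**THEOREM 4.1.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\epsilon\le LR/20$. Every deterministic method that returns a point with $\|F(x)\|\le\epsilon$ for each $F\in\mathcal F(n,L,R)$ needs, in the worst case, at least*

$$c_0\left(n^2\ln\frac{LR}\epsilon+\frac{n^3}{\ln n}\right)$$

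*evaluations. This remains true if $F$ is required to have a unique zero.*

*Proof.* By scaling, assume $L=3$ and $R=1$. Put $\lambda=4\epsilon/3$, so that $\epsilon<\lambda\le1/5$.

(1) *Parameters.* Set $l=\lceil400\ln n\rceil$ and

$$h=\begin{cases}\lfloor n/(3l)\rfloor,&\log_2(1/\lambda)\le n,\\1,&\text{otherwise.}\end{cases}$$

Let $q=\lfloor n/3\rfloor$, $t=\lceil n/4\rceil$ and $m=n-q-hl$. Further, let

$$T=\log_2(1/\lambda)+h,\qquad N=\lfloor n^2T/100\rfloor,\qquad\gamma=20\sqrt{N\lambda}\,2^{-h}.$$

For large $n$ we have $h\ge1$, $t+l\le q$ and $mt\ge n^2/12$. In both cases of the definition of $h$,

$$T\ge c_1\big(\ln(LR/\epsilon)+n/\ln n\big)\tag{4.6}$$

with an absolute constant $c_1>0$.

If $h>1$, then $T\le2n$ and $N\le n^3<e^{l/128}$. Thus Lemma 4.2 applies. For large $n$, (4.6) also gives

$$128n\gamma\le256n^2\sqrt T\,2^{-T/2}\le2^{-T/4}.$$

Since $2N\le n^2T/50<mtT/4$, condition (4.4) holds.

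(2) *The values shown to the method.* Suppose the method always uses fewer than $N$ evaluations. Treat its output as one more query, and pad the list to $x^1,\dots,x^N$. Write $x=(u,v,\mathbf w)$ and $\xi=(u,v,w_1)$. Present $\xi^k$ to the rule of Lemma 4.3 and obtain $f_k$.

With $\rho=\gamma/5$, define $\psi_0=0$ and

$$\psi_j(\xi)=\max\big\{\psi_{j-1}(\xi),\ \rho\|\xi\|-\|\xi-\xi^j\|\big\},$$

$$G(\xi)=\frac1{4N}\sum_{j=1}^N\big(\psi_j(\xi)-\psi_{j-1}(\xi)\big)f_j,\qquad\widetilde F(x)=\big(G(\xi),\Phi(\mathbf w)\big).$$

For $j\ge k$ we have $\psi_j(\xi^k)=\rho\|\xi^k\|$. Hence $\widetilde F(x^k)$ is determined in round $k$, and we report this value to the method.

Each $\psi_j$ is 2-Lipschitz, so $G$ is 1-Lipschitz. The mappings $G$ and $\Phi$ depend on disjoint groups of variables. Thus $\widetilde F$ is 1-Lipschitz too.

(3) *The matrix and the solution.* After the last round, choose $Q$ by Lemma 4.3 and the $U_i$ by Lemma 4.2. Put

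$$Z(x)=\big(Q\xi,\Psi(\mathbf w)\big).$$

Its linear part $M$ is the orthogonal matrix $\operatorname{diag}(I,U,U_1,\dots,U_h)$ plus a block superdiagonal matrix of norm at most $1/2$. The singular values of $M$ therefore lie in $[\frac12,\frac32]$. Since $\|Z(0)\|=1/2$, we have $Z(x)=M(x-x^*)$ with $\|x^*\|\le1$.

(4) *Verification of (4.1).* Let $\xi=\xi^k$. The coefficients of the $f_j$ in $G(\xi)$ are nonnegative and sum to $\rho\|\xi\|/(4N)$. If the $j$th coefficient is positive, then $\|\xi-\xi^j\|<\rho\|\xi\|$. In that case (4.5) gives

$$f_j^{\mathrm T}Q\xi\ge\big(\gamma(1-\rho)-\tfrac32\rho\big)\|\xi\|\ge\tfrac\gamma2\|\xi\|.$$

Consequently

$$G^{\mathrm T}Q\xi-\|G\|^2\ge\Big(\frac{\gamma^2}{40N}-\frac{\gamma^2}{400N^2}\Big)\|\xi\|^2\ge\frac{\gamma^2}{50N}\|\xi\|^2=8\lambda4^{-h}\|\xi\|^2.$$

Adding (4.2) and using $\|w_1\|\le\|\xi\|$ yields $\widetilde F^{\mathrm T}Z-\|\widetilde F\|^2\ge\lambda/20>0$ at every $x^k$.

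Lemma 4.1 now supplies $F\in\mathcal F(n,3,1)$, with a unique zero, that takes all the reported values. On this $F$ the method returns a point with residual at least $\lambda>\epsilon$, a contradiction. So at least $N$ evaluations are needed, and (4.6) finishes the proof. $\square$

The bound (3.1) allows Algorithm 2.1 to evaluate $F$ very far from the origin. This feature cannot be avoided.

**THEOREM 4.2.** *Let $0<\epsilon\le LR/20$, $D\ge1$ and $h=\lceil\log_2D\rceil+4\le n$. Suppose a deterministic method always keeps its evaluation points and output in the ball $\|x\|\le DR$, and attains residual at most $\epsilon$ on all of $\mathcal F(n,L,R)$. Then it needs at least $\exp(\lfloor n/h\rfloor/128)-1$ evaluations in the worst case.*

*Proof.* Scale and choose $\lambda$ as before. Put $l=\lfloor n/h\rfloor$ and write $x=(u,\mathbf w)$ with $u\in\mathbb R^{n-hl}$. Report the values of $\widetilde F(x)=(0,\Phi(\mathbf w))$.

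If the queries and the output number fewer than $e^{l/128}$, choose the $U_i$ by Lemma 4.2 and put $Z(x)=(u,\Psi(\mathbf w))$. As in part (3) above, $Z$ has the form required by Lemma 4.1. At these points the right side of (4.2) is at least $\lambda/20-\lambda/32>0$. Lemma 4.1 gives a mapping on which the output has residual at least $\lambda>\epsilon$. $\square$

Thus a deterministic method using polynomially many evaluations needs $\log D=\Omega(n/\log n)$. Algorithm 2.1, with $r=R$ and $s=1/L$, has $\log D=O(n\log n)$ on this class.

## 5. Conclusion

For continuous mappings, the global convergence conclusion of [1] can be obtained under (1.2), with no knowledge of the matrix $A$. For Lipschitz mappings with a fixed condition bound $\kappa\ge3$, large $n$ and $\epsilon\le LR/20$, the deterministic evaluation complexity lies between constant multiples of

$$n^2\log\frac{LR}\epsilon+\frac{n^3}{\log n}\qquad\text{and}\qquad n^2\log\frac{LR}\epsilon+n^3\log n.$$

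Three limitations remain. Algorithm 2.1 keeps all its cuts, so it lacks the low storage of a conjugate gradient method. The rate (3.4) concerns the best point found, not the last iterate. Finally, the examples in Section 4 satisfy (1.2), but $AF$ is not claimed to be monotone for them. The upper bound covers the subclass in which $AF$ is monotone, but its optimality there is not settled here.
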